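\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\enspace}
\makeatother
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}_{\theta}}

\begin{document}

\begin{center}
\textbf{On a Short Proof of Dominance by Variance Expansion\\
under $\alpha$-divergence Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
L'Moudden and Marchand (2018) showed that a normal plug-in predictive density is
dominated, under $\alpha$-divergence loss with $|\alpha|<1$, by multiplying its
variance by any factor in an explicit interval $(1,k]$. We derive their theorem
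from one Gaussian integral and the inequality $e^x\geq 1+x$, without
differentiating the risk. The same inequality yields the accompanying moment
bound on $k$. One constant in that bound is incorrect as originally stated; we
give a counterexample and prove the sharp version. As a by-product, dominance
extends to $(1,2k-1]$.
}

\section{Introduction}

Let $X\sim N_d(\theta,\sigma_X^2I_d)$ and $Y\sim N_d(\theta,\sigma_Y^2I_d)$ be
independent, with known variances and with $\theta$ in a non-empty set
$C\subset\mathbb{R}^d$. We observe $X$ and estimate the density
$q(\cdot|\theta)$ of $Y$ by a density $\hat q(\cdot;X)$. For $|\alpha|<1$, the
$\alpha$-divergence loss is
\begin{equation}\label{loss}
L_\alpha(\theta,\hat q)=\frac{4}{1-\alpha^2}\left(1-\int_{\mathbb{R}^d}
\hat q(y;X)^{\frac{1+\alpha}{2}}\,q(y|\theta)^{\frac{1-\alpha}{2}}\,dy\right),
\end{equation}
and the risk is $R_\alpha(\theta,\hat q)=\E L_\alpha(\theta,\hat q)$. A point
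estimator $\hat\theta(X)$ generates the predictive densities
\[
q_{\hat\theta,c}\sim N_d(\hat\theta(X),c^2\sigma_Y^2I_d),\qquad c\geq1,
\]
where $c=1$ gives the plug-in density and $c>1$ gives its variance expansions.

That an expansion can lower the Kullback-Leibler risk was seen by Aitchison
(1975) for $\hat\theta(X)=X$, and by Fourdrinier et al.\ (2011) for general
$\hat\theta$. For the losses (\ref{loss}), Ghosh, Mergel and Datta (2008)
treated $\hat\theta(X)=X$. The general case is the main result of L'Moudden and
Marchand (2018, Theorem 2.3), to whose arXiv version we refer throughout. Their
proof is the only one known to us. It raises an expectation to the power $2/d$,
differentiates in $c$ under the expectation, and signs the derivative along an
interval by inverting an auxiliary monotone function. A separate lemma, based on
size-biasing and Jensen's inequality, supplies a lower bound for the cut-off
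point in terms of moments.

We compare the two losses directly, at a single value of $c$. The plug-in term
is factored out and the remaining exponential is replaced by its tangent line.
This device is not new: it is the concave inequality technique of Brandwein and
Strawderman (1980), used for predictive densities by Kubokawa, Marchand and
Strawderman (2014, Lemma 3.2) and by Marchand and Sadeghkhani (2018). In those
papers it compares two point estimators under a fixed loss. Our observation is
that it also compares two variances, and that the same inequality, applied to
the constant factor in the loss formula, gives exactly the known cut-off point.

Subsection 2.1 contains the complete proof, and nothing that follows is needed
for it. Subsection 2.2 enlarges the cut-off point. The examples of Subsection
2.3 address sharpness and show why the moment bound must be corrected.

\section{Main results}

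An expansion has a fixed cost, denoted $\delta$ below, and in return it reduces
the penalty for the squared error
\[
Z=\frac{\|\hat\theta(X)-\theta\|^2}{\sigma_Y^2}.
\]
To weigh one against the other, we write
\[
u=\frac{1+\alpha}{2},\qquad w=\frac{1-\alpha}{2},\qquad
s=\frac{uw}{2}=\frac{1-\alpha^2}{8},\qquad v=c^2,\qquad m=u+wv.
\]
Since $u+w=1$, we have $m-1=w(v-1)$ and $v-m=u(v-1)$.

\subsection{Dominance for general $\hat\theta(X)$}

The loss has a well-known closed form (e.g., Ghosh, Mergel and Datta, 2008),
which we derive for completeness.

\begin{lemma}\label{formula}
With $\delta=\frac d2\log(m/v^w)$, we have $\delta\geq0$ and
\[
L_\alpha(\theta,q_{\hat\theta,c})=\frac{1}{uw}\left(1-e^{-\delta-sZ/m}\right).
\]
\end{lemma}
\noindent{\bf Proof.} Set $\mu=(\hat\theta(X)-\theta)/\sigma_Y$. After
standardizing $y$, the integral in (\ref{loss}) becomes
\[
\frac{v^{-ud/2}}{(2\pi)^{d/2}}\int_{\mathbb{R}^d}
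\exp\left(-\frac12\left\{\frac uv\|y-\mu\|^2+w\|y\|^2\right\}\right)dy.
\]
The term in braces equals $\frac mv\|y-\frac um\mu\|^2+\frac{uw}{m}Z$, so this
expression is $(v^w/m)^{d/2}e^{-sZ/m}$. Finally, $m\geq v^w$ by the
arithmetic-geometric mean inequality. \qed

\medskip
Here is the theorem of L'Moudden and Marchand (2018), with the exponent in part
{\bf (b)} corrected (see Remark \ref{compare}).

\begin{theorem}\label{main}
Let $|\alpha|<1$, let $\hat\theta(X)$ be any estimator, and set
\[
\epsilon=\inf_{\theta\in C}\E(Ze^{-sZ}),\qquad
\tau=(1-\alpha)\epsilon-2\alpha d,\qquad
k=\frac{\tau+\sqrt{\tau^2+4d^2(1-\alpha^2)}}{2d(1-\alpha)}.
\]
\begin{enumerate}
\item[{\bf (a)}] If $\epsilon>0$ and $1<c^2\leq k$, then
$R_\alpha(\theta,q_{\hat\theta,c})<R_\alpha(\theta,q_{\hat\theta,1})$ for all
$\theta\in C$.
\item[{\bf (b)}] If positive numbers $b_0,b_2$ satisfy $\E Z\geq b_0$ and
$\E Z^2\leq b_2$ for all $\theta\in C$, then
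$\epsilon\geq b_0e^{-sb_2/b_0}>0$ and
\[
k\geq\frac{\underline\tau+\sqrt{\underline\tau^2+4d^2(1-\alpha^2)}}
{2d(1-\alpha)},\qquad\text{where }\
\underline\tau=(1-\alpha)\,b_0\,e^{-sb_2/b_0}-2\alpha d.
\]
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} {\bf (a)} Let $\lambda=s(1-1/m)=sw(v-1)/m>0$. By Lemma
\ref{formula}, $e^x-1\geq x$ and $e^{-sZ}\leq1$,
\begin{equation}\label{gain}
\begin{split}
uw\left\{R_\alpha(\theta,q_{\hat\theta,1})-R_\alpha(\theta,q_{\hat\theta,c})\right\}
&=\E\left[e^{-sZ}\left(e^{\lambda Z-\delta}-1\right)\right]\\
&\geq\E\left[e^{-sZ}(\lambda Z-\delta)\right]\ \geq\ \lambda\epsilon-\delta.
\end{split}
\end{equation}
Now $k$ is the positive root of the quadratic
\begin{equation}\label{quadratic}
d(1-\alpha)v^2-\tau v-d(1+\alpha)=2\{d(v-1)m-w\epsilon v\},
\end{equation}
whose other root is negative. So $1<v\leq k$ gives $d(v-1)/v\leq w\epsilon/m$.
Using $\log x<x-1$ for $x\neq1$, we obtain
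\[
\delta=\frac d2\left(u\log m+w\log\frac mv\right)
<\frac d2\left(u(m-1)-w\,\frac{v-m}{v}\right)
=\frac{sd(v-1)^2}{v}\leq\lambda\epsilon.
\]
Hence the right-hand side of (\ref{gain}) is positive.

\smallskip\noindent
{\bf (b)} Let $t=b_2/b_0$. Since $e^{s(t-Z)}\geq1+s(t-Z)$, we have for all
$\theta\in C$
\[
e^{st}\,\E(Ze^{-sZ})\geq(1+st)\,\E Z-s\,\E Z^2\geq(1+st)\,b_0-sb_2=b_0.
\]
This is the bound on $\epsilon$. The bound on $k$ follows because $k$ is
strictly increasing in $\tau$. \qed

\begin{remark}\label{compare}
We compare Theorem \ref{main} with the original statement.
\begin{itemize}
\item Part {\bf (a)} has the same $\epsilon$ and the same cut-off point,
endpoint included, for all $d$, $\alpha$, $C$ and variances. As in the original
proof, the normality of $X$ plays no role. The derivative argument also shows
that the risk decreases in $c^2$ on $(1,k]$, a property which is not part of the
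theorem and which we bypass.

\item The original part {\bf (b)} further assumes $\E Z\leq b_1$, and has
$b_2/b_1$ in the exponent where we have $b_2/b_0$. Its conclusion $\epsilon>0$
is proved above without $b_1$. Its bound on $k$ agrees with ours when $b_1=b_0$,
but is false in general (Example \ref{counter}). The inequality behind it,
\[
\E(Ze^{-sZ})\geq\E(Z)\,e^{-s\,\E(Z^2)/\E(Z)},
\]
which the authors attribute to W.~E.~Strawderman, is correct. However, the
denominator $\E(Z)$ must then be bounded from below, not from above. Our proof
of {\bf (b)} is the tangent line form of Strawderman's inequality, and it does
not require $Z$ to have a density.
\end{itemize}
\end{remark}

\subsection{Enlargement of the cut-off point $k$}

Inequality (\ref{gain}) holds for every $c>1$, and its right-hand side is free
of $\theta$. Thus the risk is reduced by at least a positive constant whenever
$\delta<\lambda\epsilon$. A closer look at this condition doubles the length of
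the interval in Theorem \ref{main}.

\begin{corollary}\label{double}
If $\epsilon>0$, the conclusion of part {\bf (a)} of Theorem \ref{main} holds
for $1<c^2\leq2k-1$.
\end{corollary}
\noindent{\bf Proof.} This is deferred to the Appendix.

\subsection{Examples}

\begin{example}\label{counter}
The original moment bound can fail even when $b_0,b_1,b_2$ are the best
available constants. Take $d=\sigma_X=\sigma_Y=1$ and $C=\{0,1\}$, and let
$\hat\theta(X)$ equal $2$ if $X>1$ and $0$ otherwise. For $\theta=1$, we have
$Z=1$. For $\theta=0$, we have $Z=4$ with probability
$p=\mathbb{P}_0(X>1)\approx0.159$, and $Z=0$ otherwise. Since $4p<1<16p$, the
best constants are $b_0=4p$, $b_1=1$ and $b_2=16p$, and
\[
\epsilon=\min\{4p\,e^{-4s},\,e^{-s}\}=b_0e^{-sb_2/b_0}<b_0e^{-sb_2/b_1}.
\]
As $k$ is strictly increasing in $\epsilon$, the bound on $k$ with $b_2/b_1$
fails for every $\alpha\in(-1,1)$, while that of Theorem \ref{main} is attained.

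In fact, no use of $b_1$ can improve on part {\bf (b)}. Given any positive
constants with $b_0\leq b_1$ and $b_0^2<b_2$, take $C=\{0\}$ and choose
$\hat\theta$ so that $Z=b_2/b_0$ with probability $b_0^2/b_2$, and $Z=0$
otherwise. Then $\mathbb{E}_0Z=b_0$, $\mathbb{E}_0Z^2=b_2$ and
$\epsilon=b_0e^{-sb_2/b_0}$.
\end{example}

\begin{example}
Take $\alpha=0$ and $\hat\theta(X)=X$, so that $Z\sim r\chi^2_d$ with
$r=\sigma_X^2/\sigma_Y^2$. Lemma \ref{formula} gives
\[
R_0(\theta,q_{\hat\theta,c})
=4\left\{1-\left(\frac{4c}{2c^2+2+r}\right)^{d/2}\right\}.
\]
Hence, as noted by L'Moudden and Marchand (2018), dominance holds exactly for
$1<c^2<(1+r/2)^2$. Here $k-1/k=\epsilon/d=r(1+r/4)^{-d/2-1}$, so that
\[
\lim_{r\to0}\frac{(1+r/2)^2-1}{k-1}=2.
\]
The factor $2$ in the cut-off point $1+2(k-1)$ of Corollary \ref{double}
therefore cannot be replaced by a larger universal constant.
\end{example}

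\section{Concluding remarks}

Dominance by variance expansion follows from a comparison of two numbers, the
cost $\delta$ and the guaranteed return $\lambda\epsilon$. The inequality
$e^x\geq1+x$ makes this reduction, settles the comparison up to the cut-off
point $k$, and bounds $\epsilon$ by moments. The resulting conditions are
sufficient but not necessary and, like the original theorem, give no information
when $\epsilon=0$.

\section{Appendix}

\subsection*{Proof of Corollary \ref{double}}

View $\delta$ and $\lambda$ as functions of $v\geq1$. Both vanish at $v=1$, and
\[
\lambda'(v)=\frac{sw}{m^2},\qquad
\delta'(v)=\frac{sd(v-1)}{mv}=g(v)\,\lambda'(v),
\]
where
\[
g(v)=\frac{d(v-1)m}{wv}=\frac dw\left(wv+\alpha-\frac uv\right).
\]
The function $g$ is concave with $g'>0$, and $g(k)=\epsilon$ by
(\ref{quadratic}). Thus $k>1$ and $g(x)-\epsilon\leq g'(k)(x-k)$. Since
$\lambda'$ is positive and strictly decreasing, we also have
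$(x-k)\lambda'(x)<(x-k)\lambda'(k)$ for $x\neq k$. For $1<v\leq2k-1$, it follows
that
\[
\delta(v)-\epsilon\lambda(v)=\int_1^v\{g(x)-\epsilon\}\,\lambda'(x)\,dx
<g'(k)\,\lambda'(k)\int_1^v(x-k)\,dx\leq0,
\]
and (\ref{gain}) completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, {\bf 62},
547--554.

Brandwein, A.C. and Strawderman, W.E. (1980). Minimax estimation of location
parameters for spherically symmetric distributions with concave loss.
{\it Annals of Statistics}, {\bf 8}, 279--284.

Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W.E. (2011). On
improved predictive density estimation with parametric constraints.
{\it Electronic Journal of Statistics}, {\bf 5}, 172--191.

Ghosh, M., Mergel, V. and Datta, G.S. (2008). Estimation, prediction and the
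Stein phenomenon under divergence loss. {\it Journal of Multivariate Analysis},
{\bf 99}, 1941--1961.

Kubokawa, T., Marchand, \'E. and Strawderman, W.E. (2014). On predictive density
estimation for location families under integrated $L_2$ and $L_1$ losses.
arXiv:1408.5297.

L'Moudden, A. and Marchand, \'E. (2018). On predictive density estimation under
$\alpha$-divergence loss. arXiv:1806.02600, version of June 2018.

Marchand, \'E. and Sadeghkhani, A. (2018). On predictive density estimation with
additional information. {\it Electronic Journal of Statistics}, {\bf 12},
4209--4238.

\endgroup

\end{document}
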